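\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\usepackage{algpseudocode}

\newcommand{\eps}{\varepsilon}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\suf}{\mathrm{suf}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Lb}{\overline{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Assembling a random sequence from adversarially corrupted reads\\ with approximation factor $1+O(\eps)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In shotgun sequencing a long sequence has to be pieced together from short fragments, called reads, whose locations are unknown. Ganguly, Mossel, and R\'acz studied the case in which the sequence is uniformly random of length $n$, the reads have length $L=\Theta(\log n)$, and an adversary makes up to $\eps L$ edits in each read. For small $\eps$ they recovered the sequence to within edit distance about $3\eps n$, using a read length and a coverage that are both of order $1/\eps$ times what error-free reads require. They asked for the best possible approximation factor.

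We show that this factor tends to $1$ as $\eps\to0$, and that it can be reached with almost no more data than in the error-free case. For every sufficiently small fixed $\eps$ we give a deterministic polynomial-time algorithm whose output is, with high probability, within edit distance $(1+O(\eps))\eps n$ of the sequence. Its read length and coverage need only exceed the error-free thresholds by a factor $1+O(\eps\log(1/\eps))$. Conversely, for small $\eps$ an adversary who only deletes symbols can force every algorithm to err by $(1-o(1))\eps n$, however many reads there are.
\end{abstract}

\section{Introduction}\label{sec:intro}

A DNA sequencing machine does not report a genome from end to end. It reports a large number of reads, each copied from an unknown location, and an assembly algorithm must then infer the genome from the way the reads overlap. The copies contain insertions, deletions and substitutions. The statistics of these errors depend on the machine, and some errors are systematic, so that they do not average out when a location is read many times. It is therefore useful to know what can be guaranteed when only the number of errors in a read is controlled.

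For error-free reads of an i.i.d.\ sequence, the limits of assembly were found by Motahari, Bresler, and Tse~\cite{MBT}. The reads must be longer than the repeats of the sequence, they must cover it, and under these two conditions a greedy algorithm succeeds. Later work treated sequences with given repeat statistics~\cite{BBT}, independent noise~\cite{MRTM,LKT}, and adversarial erasures~\cite{SCT}. Ganguly, Mossel, and R\'acz~\cite{GMR} proposed the model studied here, in which an adversary may edit an $\eps$ fraction of every read. Exact recovery is then out of reach. They showed that for every $C>3$ and small $\eps$, a uniformly random sequence of length $n$ can be recovered to within edit distance $C\eps n$, provided that the read length and the coverage are of order $1/\eps$ times the error-free thresholds. Their paper closes by asking which read lengths and coverages allow approximate reconstruction, and how small $C$ can be.

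We answer these questions in the limit of small $\eps$, for uniformly random sequences and reads of logarithmic length. The best factor is $1$, the critical read length and coverage are those of the error-free problem, and one algorithm approaches all three limits at once. The main new tool is a rule for joining two corrupted reads. It looks only at the two reads, and the error it creates at the joint is paid for, up to a negligible term, by errors in the parts of the reads that it throws away.

\section{Problem setting}\label{sec:problem}

Let $\Sigma$ be an alphabet of size $q\ge2$. For a string $x$ we write $|x|$ for its length and $x(a,b]$ for the substring $x_{a+1}\cdots x_b$. The edit distance $\ed(x,y)$ is the least number of insertions, deletions and substitutions that turn $x$ into $y$. The model of~\cite{GMR} is as follows.
\begin{itemize}
\item The unknown sequence $X$ is uniform on $\Sigma^n$.
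\item The \emph{read positions} $t_1,\dots,t_N$ are uniform on $\{0,\dots,n-L\}$, independent of each other and of $X$. The true reads are $R_i=X(t_i,t_i+L]$.
\item An adversary, who sees $X$ and all the positions and may use randomness, replaces each $R_i$ by a string $\wt R_i$ with $\ed(R_i,\wt R_i)\le\eps L$.
\item The algorithm is given the parameters and the multiset $\{\wt R_1,\dots,\wt R_N\}$, and outputs a string $\wh X$.
\end{itemize}
Unless stated otherwise, $L=\lceil\Lb\ln n\rceil$ for a constant $\Lb>0$. The Lander--Waterman estimate~\cite{LW} for the number of reads needed to cover the sequence with probability $1-\delta$ is $\frac nL\ln\frac{n}{L\delta}$. For fixed $\delta$ this is $(1+o(1))n/\Lb$, so we measure $N$ in units of
\[
N_{\cov}:=n/\Lb .
\]
All limits are taken as $n\to\infty$ with $q$, $\eps$ and the other constants fixed, and ``with high probability'' means with probability tending to $1$. An algorithm has \emph{approximation factor} $C$ if, against every adversary, $\ed(X,\wh X)\le C\eps n$ with high probability.

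\section{Results}\label{sec:results}

For $\eps=0$, the thresholds for exact reconstruction are $\Lb=2/\ln q$ and $N=N_{\cov}$~\cite{MBT}. For $\eps>0$, the best guarantee that we know of in the present model is the following.

\begin{theorem}[{\cite[Theorem 3.3]{GMR}}]\label{thm:GMR}
Given $C>3$, there are constants $\overline C(q)$, $C'(q,C)$ and $\eps_0(q,C)>0$ for which approximation factor $C$ is achievable whenever $0<\eps<\eps_0$, $\Lb\ge\overline C/\eps$ and $N\ge C'N_{\cov}/\eps$.
\end{theorem}

It is also remarked in~\cite{GMR}, without proof, that $\Lb$ and $N$ need not depend on $\eps$ if one settles for an unspecified constant factor. Our main theorem improves the factor, the read length and the coverage together.

\begin{theorem}[Reconstruction with factor $1+O(\eps)$]\label{thm:main}
Let $0<\eps\le10^{-5}$ and put $\gamma=\eps\,(35+16\log_q(1/\eps))$. Suppose that $N\ge\lambda N_{\cov}$, where the constants $\Lb$ and $\lambda$ satisfy
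\begin{equation}\label{eq:hyp}
(1-\gamma)\Lb>\frac{2}{\ln q}\qquad\text{and}\qquad(1-\gamma)\lambda>1 .
\end{equation}
There is a deterministic algorithm, running in time polynomial in $N$ and $L$, with the following property. With high probability over $X$ and the read positions, for every admissible corruption of the reads,
\[
\ed(X,\wh X)\le(1+2\cdot10^4\eps)\,\eps n .
\]
\end{theorem}

The conditions~\eqref{eq:hyp} are the error-free conditions for reads of length $(1-\gamma)L$. We have not tried to optimize the numerical constants. The leading constant $1$, however, is the right one.

\begin{theorem}[No factor below $1$]\label{thm:lower}
Let $0<\eps\le1/200$, let $L=L(n)\le n$ tend to infinity, and let $N=N(n)$ be arbitrary. There is a randomized adversary, using only deletions, against which every algorithm has
\[
\ed(X,\wh X)\ge(1-o(1))\,\eps n
\]
with high probability. This holds even if the algorithm is randomized and is told the read positions.
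\end{theorem}

To see that~\eqref{eq:hyp} is also sharp as $\eps\to0$, we check that the two classical obstructions to exact assembly, repeats~\cite{Ukk,MBT} and gaps in coverage~\cite{LW}, cause an error linear in $n$.

\begin{proposition}\label{prop:thresholds}
Suppose that $\Lb<2/\ln q$, or that $N\le\lambda N_{\cov}$ for a constant $\lambda<1$. Then, even with error-free reads, every algorithm has $\ed(X,\wh X)\ge n/2000$ with probability at least $1/2-o(1)$.
\end{proposition}

Since $\gamma\to0$ as $\eps\to0$, the three statements combine as follows.

\begin{corollary}\label{cor:main}
Fix positive constants $C,\Lb,\lambda$ and let $N=\lceil\lambda N_{\cov}\rceil$. If
\[
C>1,\qquad \Lb>2/\ln q,\qquad\lambda>1,
\]
then approximation factor $C$ is achievable for all sufficiently small $\eps>0$. If any one of these inequalities is strictly reversed, then for all sufficiently small $\eps>0$ it is not.
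\end{corollary}

The factor $3$ in Theorem~\ref{thm:GMR} has two sources: each read that is used brings $\eps L$ errors of its own, and each joint is charged about $2\eps L$ more because the relative position of the two reads is uncertain. We keep from~\cite{GMR} the idea of chaining reads along overlaps of length $O(\eps L)$, but remove the second charge. Overlaps this short do not identify a location in $X$ unless $\Lb$ is of order $1/\eps$. We therefore first put a subset of the reads in order, and then compare each read with only a bounded number of its successors. The ordering stage adapts the greedy algorithm of~\cite{MBT} and its analysis, which weighs the rarity of long gaps against the likelihood of false overlaps.

Among other related results, those of~\cite{MRTM,LKT} show that independent noise need not raise the data requirements much, and~\cite{LKT} includes a greedy algorithm with approximate overlaps. Overlap detection for one pair of reads with memoryless noise is studied in~\cite{LuW}, and a rate-distortion theory for partial assembly from error-free reads in~\cite{SKXCT}. None of these allows adversarial edits. Our analysis of the joints uses the principle that cheap alignments must meet unless the underlying string aligns well with a displaced copy of itself. This principle was developed for edit distance algorithms by Cassis, Kociumaka, and Wellnitz~\cite{CKW} through the notion of self-edit distance; see also~\cite{Gor} for its use in combining alignments. In our setting the string $X$, and two of the three alignments involved, are hidden from the algorithm.

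\section{Two-stage reconstruction algorithm and its analysis}\label{sec:upper}

Section~\ref{sec:align} collects the facts about alignments that we need. The algorithm is given in Section~\ref{sec:algo}, and Theorem~\ref{thm:main} is proved in Section~\ref{sec:analysis}. Throughout this section the hypotheses of that theorem are in force, $n$ is large, and
\[
k=\lfloor\eps L\rfloor,\qquad m=10^4k,\qquad w=\lceil\sqrt L\,\rceil,\qquad D=\lceil L/k\rceil,\qquad s_*=9k+\lfloor(1-\gamma)L\rfloor .
\]
Each corrupted read is within distance $k$ of its true read, and so has length at least $L-k$. Note also that $m\le L/10$, $w=o(k)$, $D=O(1)$ and $s_*\le L-26k$.

\subsection{Results on alignments of random strings}\label{sec:align}

An \emph{alignment} of $x$ with $y$ is a lattice path from $(0,0)$ to $(|x|,|y|)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. A step from $(a-1,b-1)$ to $(a,b)$ with $x_a=y_b$ is called the \emph{match} $(a,b)$. All other steps are \emph{errors}, and the \emph{cost} of a path is its number of errors. The least cost of an alignment is $\ed(x,y)$. A subpath of cost $c$ from $(a,b)$ to $(a',b')$ aligns $x(a,a']$ with $y(b,b']$. The lengths of these two substrings differ by at most $c$, and each has at most $c$ unmatched positions. When we align substrings, we number their positions as in the strings they come from.

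Let $\pre_\ell x$ and $\suf_\ell x$ be the prefix and the suffix of $x$ of length $\ell$, and let
\[
\ov_\ell(x,y)=\ed(\suf_\ell x,\pre_\ell y).
\]
The next two lemmas are proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:overlap}
If $\ell\le\min(|x|,|y|)$, then $\ed(\pre_\ell x,\pre_\ell y)\le2\,\ed(x,y)$, and likewise for suffixes. Moreover, for $\ell\le L-k$ and all $i,j$,
\[
\bigl|\ov_\ell(\wt R_i,\wt R_j)-\ov_\ell(R_i,R_j)\bigr|\le4k
\qquad\text{and}\qquad
\ov_\ell(R_i,R_j)\le2\,|t_j-t_i-(L-\ell)| .
\]
\end{lemma}

For $I,J\subseteq\{1,\dots,n\}$, an \emph{echo of size $h$} from $I$ to $J$ consists of positions $a_1<\dots<a_h$ in $I$ and $b_1<\dots<b_h$ in $J$ such that $a_i\ne b_i$ and $X_{a_i}=X_{b_i}$ for every $i$. The sets $I$ and $J$ may intersect. The following bound is a version of the count in~\cite[Lemma A.1]{GMR}.

\begin{lemma}\label{lem:echo}
Let $I$ and $J$ be fixed sets and let $\ell\ge\max(|I|,|J|)$ be an integer. The probability that there is an echo of size $h$ from $I$ to $J$ is at most $\binom{\ell}{h}^2q^{-h}$. In particular, the probability that there is one of size at least $0.95\,\ell$ is at most $2^{-\ell/3}$.
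\end{lemma}

Call an interval $W\subseteq\{1,\dots,n\}$ \emph{rigid} if, for every integer $\ell\ge w$, there is no echo of size at least $0.95\,\ell$ between two subintervals of $W$ of length at most $\ell$. A union bound over $\ell$ and the two subintervals gives
\begin{equation}\label{eq:rigid}
\PP(W\text{ is not rigid})\le5\,|W|^4\,2^{-w/3}.
\end{equation}

\subsection{Two-stage reconstruction algorithm}\label{sec:algo}

A \emph{run} of an alignment is a sequence of consecutive steps. A step is \emph{calm} if it is not among the first $1000k$ or the last $1000k$ steps, and if in every run containing it at most $1\%$ of the steps are errors.

The first stage builds a directed graph on the reads. Its edges are called \emph{links}, and the label of a link is an estimate of the difference between the two read positions.

\medskip
\begin{algorithmic}[1]
\Statex \textbf{Stage 1: ordering.}
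\For{$s=9k,9k+1,\dots,s_*$}
\ForAll{ordered pairs $(i,j)$ with $\ov_{L-s}(\wt R_i,\wt R_j)\le4k$}
\State add a link $i\to j$ with label $s$, unless a link with label $\le s-17k$ leaves $i$ or enters $j$.
\EndFor
\EndFor
\State If the links contain a directed cycle, return the empty string.
\State Let $B_1,\dots,B_M$ be the corrupted reads along a directed path that extends in neither direction.
\Statex \textbf{Stage 2: splicing.}
\State Let $\wh X$ be empty, $i\gets1$, $y\gets0$.
\While{$i<M$}
\State choose $j\in\{i+1,\dots,\min(i+D,M)\}$ minimizing $\ov_m(B_i,B_j)$;
\State let $\Gamma$ be an optimal alignment of $\suf_mB_i$ with $\pre_mB_j$;
\State let $(r,l)$ be the endpoint of a calm step of $\Gamma$, or the first point of $\Gamma$ if no step is calm;
\State append $B_i(y,r]$ to $\wh X$, and set $i\gets j$, $y\gets l$.
\EndWhile
\State Append $B_M(y,|B_M|]$ to $\wh X$ and return $\wh X$.
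\end{algorithmic}
\medskip

Ties are broken by any fixed rule. In each round $y\le m<|B_i|-m\le r$, so the appended piece is well defined. The running time is clearly polynomial in $N$ and $L$.

Thus Stage~1 tries long overlaps first, and accepts a short overlap only between reads that have found nothing substantially better. Stage~2 moves along the resulting path in strides of almost $L$. It switches from one read to the next at a point around which the two reads agree at every scale.

\subsection{Analysis of the algorithm}\label{sec:analysis}

We first isolate everything that we need from the randomness. For $t\in\{0,\dots,n-L\}$ let
\[
g^+(t)=\min\{t_j-t:\ t_j-t\ge9k\},\qquad g^-(t)=\min\{t-t_j:\ t-t_j\ge9k\},
\]
with $\min\emptyset=\infty$. Call $t$ \emph{regular} if $t\le n-(D+3)L$, the interval $(t,t+(D+1)L]$ is rigid, and any $k$ consecutive integers in $[t,t+2L]$ include a read position.

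\begin{lemma}\label{lem:good}
With high probability $X$ and the read positions have the following properties.
\begin{enumerate}[(a)]
\item $g^+(t)\le s_*$ for all $t\le n-2L$, and $g^-(t)\le s_*$ for all $t\ge L$.
\item If $9k\le s\le s_*$, both $g^+(t_i)$ and $g^-(t_j)$ exceed $s-17k$, and $\ov_{L-s}(R_i,R_j)\le8k$, then $|t_j-t_i-s|\le8k$.
\item At most $n/L^2$ elements of $\{0,\dots,n-L\}$ are not regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L'=(1-\gamma)L$ and $\theta=1/((1-\gamma)\Lb)$. By~\eqref{eq:hyp} and the definition of $L$,
\[
e^{2\theta}<q,\qquad N/n\ge\lambda/\Lb>\theta,\qquad n\le e^{\theta L'} .
\]
A fixed set of $h$ elements of $\{0,\dots,n-L\}$ contains no read position with probability at most $e^{-Nh/n}$.

(a) The probability that some $\lfloor L'\rfloor+1$ consecutive elements include no read position is at most $ne^{-\lambda L'/\Lb}\le n^{1-\lambda(1-\gamma)}=o(1)$.

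(b) Let $S_s^\pm=\{t:g^\pm(t)>s-17k\}$. If $t\in S_s^+$, then $[t+9k,t+s-17k]$ contains no read position. For $t\le n-2L$ this has probability at most $e^{-\theta(s-26k)}$. The set $S_s^-$ is treated symmetrically. As $L'-s+26k\ge0$, we obtain
\[
\EE|S_s^\pm|\le L+ne^{-\theta(s-26k)}\le2L\,e^{\theta(L'-s+26k)} .
\]
By Markov's inequality, with probability at least $1-4/L$ we have $|S_s^\pm|\le L^3e^{\theta(L'-s+26k)}$ for both signs and all $s$. In that case
\begin{equation}\label{eq:pairs}
|S_s^+|\,|S_s^-|\le L^6q^{L'-s+26k}\qquad\text{for all }9k\le s\le s_* .
\end{equation}
Fix read positions satisfying~\eqref{eq:pairs}; the string $X$ is still uniform. Let $t\in S_s^+$ and $t'\in S_s^-$ satisfy $|t'-t-s|>8k$. An alignment of $X(t+s,t+L]$ with $X(t',t'+L-s]$ of cost at most $8k$ cannot match a position of $X$ with itself. It therefore yields an echo of size $L-s-8k$. By Lemma~\ref{lem:echo}, such an alignment exists with probability at most
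\[
\binom{L}{8k}^2q^{-(L-s-8k)}\le\eps^{-16k}q^{-(L-s-8k)},
\]
where we used $\binom L{8k}\le(eL/8k)^{8k}\le\eps^{-8k}$. Summing over $s,t,t'$ bounds the probability that (b) fails by
\[
L^7\,\eps^{-16k}\,q^{-\gamma L+34k}\le L^7q^{-k}=o(1).
\]

(c) By~\eqref{eq:rigid}, the expected number of elements that are not regular is
\[
O(L)+n\cdot O\bigl(L^42^{-w/3}+Le^{-\theta k}\bigr)=o(n/L^2).
\]
Markov's inequality completes the proof.
\end{proof}

The rest of the argument is deterministic. We assume (a)--(c) and fix an arbitrary admissible corruption of the reads. The next lemma says that Stage~1 produces a correctly ordered path from one end of $X$ to the other.

\begin{lemma}\label{lem:order}
The links contain no directed cycle. The positions $u_1,\dots,u_M$ of $B_1,\dots,B_M$ satisfy $u_1<L$, $u_M>n-2L$, and
\begin{equation}\label{eq:steps}
k\le u_{i+1}-u_i\le\min\{L,\ g^+(u_i)+25k\}\qquad(1\le i<M).
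\end{equation}
\end{lemma}

\begin{proof}
We prove two statements by induction on $s\in\{9k,\dots,s_*\}$.
\begin{enumerate}[(i)]
\item Every link $i\to j$ with label $s$ satisfies $g^+(t_i)>s-17k$ and $|t_j-t_i-s|\le8k$.
\item If $g^+(t_i)=s$, then a link with label at most $s$ leaves $i$. If $g^-(t_j)=s$, then a link with label at most $s$ enters $j$.
\end{enumerate}
Assume both for all smaller values of $s$. If a link $i\to j$ is added with label $s$, then no link with label at most $s-17k$ leaves $i$ or enters $j$. By (ii), both $g^+(t_i)$ and $g^-(t_j)$ exceed $s-17k$. Lemma~\ref{lem:overlap} gives $\ov_{L-s}(R_i,R_j)\le8k$, so (i) follows from Lemma~\ref{lem:good}(b).

For (ii), suppose that $g^+(t_i)=s$ and choose $j$ with $t_j=t_i+s$. Then $\ov_{L-s}(\wt R_i,\wt R_j)\le4k$, so the pair $(i,j)$ is examined in round $s$. Suppose that there were a link $i'\to j$ with label at most $s-17k$. By (i) we would have $k\le t_j-t_{i'}\le s-9k$, that is, $9k\le t_{i'}-t_i\le s-k$. This contradicts $g^+(t_i)=s$. Hence either a link with a smaller label already leaves $i$, or the link $i\to j$ is added. The claim about $g^-$ is symmetric, and the induction is complete.

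By (i), each link $i\to j$ satisfies $k\le t_j-t_i\le s_*+8k\le L$ and $t_j-t_i\le g^+(t_i)+25k$. This excludes cycles and proves~\eqref{eq:steps}. By (ii) and Lemma~\ref{lem:good}(a), a link leaves every read with position at most $n-2L$, and a link enters every read with position at least $L$. The bounds on $u_1$ and $u_M$ follow because the path cannot be extended.
\end{proof}

We now come to the main step. Let $A$ and $B$ be corrupted reads with positions $u$ and $v$. Fix an alignment $\alpha$ of $X(u,u+L]$ with $A$ and an alignment $\beta$ of $X(v,v+L]$ with $B$, each of cost at most $k$. Let $\Gamma$ be an alignment of $\suf_mA$ with $\pre_mB$. A match $f=(y,y')$ of $\Gamma$ is an \emph{anchor} if there is a position $z$ of $X$ such that $(z,y)$ is a match of $\alpha$ and $(z,y')$ is a match of $\beta$. For an anchor we define the \emph{saving}
\[
\sigma(f)=\bigl(\text{cost of $\alpha$ after the point $(z,y)$}\bigr)+\bigl(\text{cost of $\beta$ before the point $(z,y')$}\bigr).
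\]
Switching from $A$ to $B$ at an anchor neither skips nor repeats any part of $X$, and it discards $\sigma(f)$ of the adversary's errors. The algorithm cannot recognize anchors, and a calm step need not be one. However, a cut at a calm step can be moved to an anchor at a price which the saving covers, up to an additive $w=o(k)$.

\begin{lemma}[Splicing]\label{lem:splice}
Suppose that $(u,u+L]$ and $(v,v+L]$ lie in a common rigid interval and that $\Gamma$ has cost at most $40k$. Then:
\begin{enumerate}[(a)]
\item $v-u\ge L-m-43k$;
\item $\Gamma$ has a calm step;
\item for every calm step $e$ there is an anchor $f$ such that the part of $\Gamma$ between the endpoints of $e$ and $f$ has cost at most $\sigma(f)+w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a run of $\Gamma$ with $S$ steps, $c$ errors and no anchor. It aligns a substring of $A$ with a substring of $B$. Take a subpath of $\alpha$ that aligns the first substring with an interval $I$ of $X$, and a subpath of $\beta$ that aligns the second with an interval $J$. Let $a$ and $b$ be the costs of these subpaths, so that $|I|,|J|\le S+\max(a,b)$.

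The run has $S-c$ matches $(y,y')$. For all but at most $a+b$ of them, $\alpha$ matches $y$ with some $z\in I$ and $\beta$ matches $y'$ with some $z'\in J$. Then $X_z=A_y=B_{y'}=X_{z'}$, and $z\neq z'$ because $(y,y')$ is not an anchor. Both $z$ and $z'$ increase along the run, so we have an echo of size at least $S-a-b-c$ from $I$ to $J$. Rigidity, applied with $\ell=S+\max(a,b)$, shows that
\begin{equation}\label{eq:key}
S<w\qquad\text{or}\qquad S<20(a+b+c)+19\max(a,b).
\end{equation}
Since $a,b\le k$, $c\le40k$ and $w\le k$, every run without anchors has fewer than $859k$ steps. The path $\Gamma$ has at least $m$ steps. Thus there is an anchor among its first $1000k$ steps, and another among its last $1000k$ steps.

(a) Take an anchor $(y,y')$ and the corresponding $z$. We have $|z-u-y|\le k$, $|z-v-y'|\le k$ and $\bigl|y-(|A|-m)-y'\bigr|\le40k$. Hence $v-u\ge|A|-m-42k\ge L-m-43k$.

(b) We use the covering argument behind the Hardy--Littlewood maximal inequality. Among the runs with more than $1\%$ errors, choose a minimal subfamily with the same union. No step belongs to three of its members, so the union has fewer than $100\cdot2\cdot40k=8000k$ steps. Therefore fewer than $8000k+2000k=m$ steps fail to be calm.

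(c) If $e$ is an anchor, take $f=e$. Otherwise let $f_1$ be the last anchor before $e$ and $f_2$ the first anchor after it. Both exist, since $e$ is not among the first or last $1000k$ steps. Apply~\eqref{eq:key} to the run strictly between $f_1$ and $f_2$, using the subpaths of $\alpha$ and $\beta$ strictly between the matches that belong to $f_1$ and $f_2$. This subpath of $\alpha$ lies after $f_1$, and this subpath of $\beta$ lies before $f_2$. Hence
\[
\sigma(f_1)\ge a\qquad\text{and}\qquad\sigma(f_2)\ge b .
\]
The cost of $\Gamma$ between $e$ and either anchor is at most $c$, so we are done if $c\le\max(a,b)$. Suppose that $c>\max(a,b)$. The second alternative in~\eqref{eq:key} would then give $S<79c$, whereas $S\ge100c$ because the run contains the calm step $e$. So $c\le S<w$, and either anchor will do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A_1=B_1,A_2,\dots,A_H=B_M$ be the reads visited in Stage~2, and let $v_1<\dots<v_H$ be their positions. For each $h$ fix an alignment $\alpha_h$ of $X(v_h,v_h+L]$ with $A_h$ of cost at most $k$. For $h<H$, let $\Gamma_h$ be the alignment used at the joint between $A_h$ and $A_{h+1}$, and call this joint regular if $v_h$ is regular. By~\eqref{eq:steps} we always have $v_{h+1}-v_h\le DL$.

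\emph{Lemma~\ref{lem:splice} applies at every regular joint.} Let $v_h=u_i$ be regular. If $u_j\in[v_h,v_h+L]$, then $j<M$ and $g^+(u_j)\le10k$, so $u_{j+1}-u_j\le35k$ by~\eqref{eq:steps}. Consequently some $j>i$ satisfies $|u_j-v_h-(L-m)|\le18k$. Each step of the path is at least $k$, so $j\le i+D$. Lemma~\ref{lem:overlap} gives $\ov_m(B_i,B_j)\le36k+4k$. Since the algorithm chooses a minimizer, $\Gamma_h$ has cost at most $40k$. Finally, $A_h$ and $A_{h+1}$ both come from the rigid interval $(v_h,v_h+(D+1)L]$.

By Lemma~\ref{lem:splice}(a) there are at most $n/(L-m-43k)$ regular joints. By Lemma~\ref{lem:good}(c) there are at most $n/L^2$ others.

\emph{Moving the cuts.} For each joint we choose a point $(r_h,l_{h+1})$ on $\Gamma_h$, a point $(x_h^+,r_h)$ on $\alpha_h$, and a point $(x_{h+1}^-,l_{h+1})$ on $\alpha_{h+1}$. At a regular joint, $(r_h,l_{h+1})$ is the anchor that Lemma~\ref{lem:splice}(c) provides for the calm step used by the algorithm, and $x_h^+=x_{h+1}^-$ is the corresponding position of $X$. At any other joint, $(r_h,l_{h+1})$ is the cut made by the algorithm, and $x_h^+,x_{h+1}^-$ are any values for which the points lie on the paths. Let $(x_1^-,l_1)$ be the first point of $\alpha_1$, and $(x_H^+,r_H)$ the last point of $\alpha_H$.

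Let $c_h$ be the cost of $\Gamma_h$ between the algorithm's cut and $(r_h,l_{h+1})$. Let $\sigma_h$ be the cost of $\alpha_h$ after $(x_h^+,r_h)$ plus the cost of $\alpha_{h+1}$ before $(x_{h+1}^-,l_{h+1})$. Our choices give
\begin{equation}\label{eq:joint}
c_h-\sigma_h+|x_h^+-x_{h+1}^-|\le
\begin{cases}
w&\text{at a regular joint,}\\
(D+1)L&\text{at any other joint.}
\end{cases}
\end{equation}
Consider the concatenations
\[
Z=A_1(l_1,r_1]\cdots A_H(l_H,r_H],\qquad Z'=X(x_1^-,x_1^+]\cdots X(x_H^-,x_H^+].
\]
They are well defined because $l_h\le m<|A_h|-m\le r_h$. Moving a cut along $\Gamma_h$ replaces a substring of one read by the substring of the other read that $\Gamma_h$ aligns with it. Different joints affect disjoint parts of the output, so
\[
\ed(\wh X,Z)\le\sum_{h<H}c_h .
\]
Using the part of each $\alpha_h$ between its two chosen points gives
\[
\ed(Z,Z')\le Hk-\sum_{h<H}\sigma_h .
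\]
To turn $Z'$ into $X$, first prepend $X(0,x_1^-]$. Then, for $h=1,\dots,H-1$ in turn, replace the prefix $X(0,x_h^+]$ by $X(0,x_{h+1}^-]$. Finally append $X(x_H^+,n]$. By Lemma~\ref{lem:order} the first and last operations cost less than $L$ each, so
\[
\ed(Z',X)\le2L+\sum_{h<H}|x_h^+-x_{h+1}^-| .
\]
Adding the three bounds and using~\eqref{eq:joint}, we get
\[
\ed(X,\wh X)\le2L+k+\frac{(k+w)\,n}{L-m-43k}+\bigl(k+(D+1)L\bigr)\frac n{L^2}
\le\frac{\eps n}{1-10043\,\eps}+o(n).
\]
For $\eps\le10^{-5}$ we have $1/(1-10043\,\eps)\le1+12000\,\eps$, and the theorem follows.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Both proofs use the standard two-point method: we couple two sequences that are far apart but produce the same data.

\subsection{The approximation factor}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p=\lfloor\sqrt L\rfloor$, and let $d$ be the largest integer with $d\le\eps p-2$ and $d\equiv p\pmod2$. Put $r=(p-d)/2$ and $b=\lfloor n/p\rfloor$. Then $b\to\infty$ and $bd=(1-o(1))\eps n$, and for large $n$ we have $d>0$, $r\ge80d$ and $r\ge p/3$.

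\emph{The adversary.} Divide $X$ into $b$ blocks of length $p$, followed by a remainder shorter than $p$. The adversary tosses independent fair coins $\xi_1,\dots,\xi_b$ and parses block $j$ as
\[
U_jF_jG_j\quad\text{if }\xi_j=0,\qquad\qquad F_jU_jG_j\quad\text{if }\xi_j=1,
\]
where $|U_j|=d$ and $|F_j|=|G_j|=r$. We call $F_1,G_1,\dots,F_b,G_b$ the \emph{kept segments}. Each read is replaced by the concatenation of the strings $F_jG_j$ over the blocks that it contains entirely. This deletes at most $dL/p+2p\le\eps L$ symbols of the read.

Let $\mathcal F$ be generated by the strings $F_j$ and $G_j$, the remainder, the read positions, and the randomness of the algorithm. Then $\wh X$ is $\mathcal F$-measurable. Given $\mathcal F$, the pairs $(\xi_j,U_j)$ are independent and uniform. Let $X'$ be obtained from $X$ by exchanging $U_j$ and $F_j$ in every block. This amounts to reversing every coin, so $X$ and $X'$ have the same law given $\mathcal F$. We claim that with high probability
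\begin{equation}\label{eq:far}
\ed(X,X')\ge(2-o(1))\,bd .
\end{equation}

\emph{The claim implies the theorem.} Let $\Delta=\ed(X,\wh X)$ and $\Delta'=\ed(X',\wh X)$. By the Efron--Stein inequality~\cite[Chapter 3]{BLM}, a function of $b$ independent variables that changes by at most $c$ when one variable changes has variance at most $bc^2/2$. Changing one pair $(\xi_j,U_j)$ changes $\Delta$ by at most $2d$. Given $\mathcal F$, therefore, $\Delta$ and $\Delta'$ have the same mean and have variance at most $2bd^2$. It follows that $\EE(\Delta-\Delta')^2\le8bd^2$, so $|\Delta-\Delta'|=o(bd)$ with high probability. Since $\Delta+\Delta'\ge\ed(X,X')$, the claim gives $\Delta\ge(1-o(1))bd$.

\emph{Proof of the claim.} Condition on the coins. Then $X$ is uniform, and $X'_y=X_{\pi(y)}$ for a fixed permutation $\pi$ which preserves the order of the kept positions. Take an optimal alignment of $X$ with $X'$. Call a match $(x,y)$ \emph{genuine} if $x$ lies in a kept segment and $\pi(y)=x$. Call a kept segment of $X$ \emph{missed} if it contains no genuine match, and let $\mu$ be the number of missed segments.

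A genuine match has $|y-x|=d$ in an $F_j$ and $y=x$ in a $G_j$. So if two consecutive kept segments are not missed, there are at least $d$ errors between the last genuine match of the first and the first genuine match of the second. For each missed segment, consider the subpath from the step that consumes its first symbol to the step that consumes its last, and let $c$ be the total cost of these $\mu$ subpaths. All the subpaths just described are disjoint, so
\[
\ed(X,X')\ge d\,(2b-1-2\mu)+c .
\]
This gives~\eqref{eq:far} if $\mu\le b/\sqrt p$. It also does so if $c\ge\mu r/40$, because $r\ge80d$. It remains to show that with high probability one of these two cases occurs.

Suppose that $\mu>b/\sqrt p$ and $c<\mu r/40$. Let $I$ be the union of the missed segments, and let $J$ be the set of positions of $X'$ consumed by their subpaths. Both sets have size at most $\ell:=\lfloor41\mu r/40\rfloor$. There are at least $39\mu r/40\ge0.95\,\ell$ matches $(x,y)\in I\times J$, and each has $X_x=X_{\pi(y)}$ and $\pi(y)\ne x$.

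For fixed $I$ and $J$, we bound the probability of such a family of matches as in Lemma~\ref{lem:echo}. That proof needs only that the edges $x\to\pi(y)$ form no directed cycle. This holds here: a cycle would consist of kept positions, and on it the map $x\mapsto\pi(y)$ would be an increasing permutation without fixed points. The probability is therefore at most $2^{-\ell/3}\le2^{-b\sqrt p/9}$. There are at most $4^b$ choices of $I$. The set $J$ is a union of at most $2b$ intervals, so it has at most $\binom{n+4b}{4b}\le(2p)^{4b}$ choices. As $4^b(2p)^{4b}2^{-b\sqrt p/9}\to0$, the claim follows.
\end{proof}

\subsection{Read length and coverage}

\begin{proof}[Proof of Proposition~\ref{prop:thresholds}]
Let $\Theta$ be the set of integer vectors $a=(a_1,\dots,a_4)$ with $|a_j-jn/5|\le0.03n$ for all $j$, and let $\Theta_0$ be defined in the same way with $0.01n$. If $\Lb<2/\ln q$, let $E_a$ be the event that
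\[
X(a_1,a_1+L]=X(a_3,a_3+L]\qquad\text{and}\qquad X(a_2,a_2+L]=X(a_4,a_4+L].
\]
Otherwise we have $N\le\lambda N_{\cov}$ with $\lambda<1$, and we let $E_a$ be the event that no read position lies in any of the open intervals $(a_j-L,a_j)$. In both cases $\rho=\PP(E_a)$ is the same for all $a\in\Theta$.

For $a\in\Theta_0$, cut $X$ at $a_1,\dots,a_4$ and exchange the pieces $X(a_1,a_2]$ and $X(a_3,a_4]$ to obtain $X^*$. Move each read position together with the piece containing the first symbol of the read. The new cut points are
\[
a^*=(a_1,\ a_1+a_4-a_3,\ a_1+a_4-a_2,\ a_4)\in\Theta,
\]
and $a\mapsto a^*$ is injective. On $E_a$ this operation changes no read. Indeed, in the first case each piece is followed by the same $L$ symbols as before, as in Ukkonen's transposition~\cite{Ukk}, and in the second case no read crosses a cut. The operation is a bijection from $E_a$ to $E_{a^*}$, so it carries $\PP(\,\cdot\mid E_a)$ to $\PP(\,\cdot\mid E_{a^*})$.

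We next show that if $\Theta'\subseteq\Theta$ has $\Omega(n^4)$ elements, then the average of $\PP(\,\cdot\mid E_a)$ over $a\in\Theta'$ is within $o(1)$ of $\PP$ in total variation. By the Cauchy--Schwarz inequality it suffices to show that its density has second moment $1+o(1)$. This moment is the mean of the ratio $\PP(E_a\cap E_{a'})/\rho^2$ over independent uniform $a,a'\in\Theta'$. Call $j$ \emph{close} if $|a_j-a_j'|<L$. A given set of $i$ indices is close with probability $O((L/n)^i)$.

In the first case the ratio is a product of two factors, one for the indices $\{1,3\}$ and one for $\{2,4\}$. Each factor is at most $q^L$. It equals $1$ unless both of its indices are close, since otherwise its $2L$ equations form a forest. The moment is thus at most $1+O(\eta+\eta^2)$, where $\eta=L^2q^L/n^2\to0$.

In the second case put $\tau=(L-1)/(n-L+1)$, so that $N\tau\le\lambda\ln n+o(1)$. If exactly $i$ indices are close, the ratio is at most $(1-(8-i)\tau)^N/(1-4\tau)^{2N}$. This is at most $1$ for $i=0$, and is $O(n^{i\lambda})$ for $i\ge1$. The moment is thus at most $1+O(Ln^{\lambda-1})=1+o(1)$.

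Now choose $a$ uniformly from $\Theta_0$ and sample from $\PP(\,\cdot\mid E_a)$. By the above, the instances before and after the exchange both have laws within $o(1)$ of $\PP$, and they have the same reads. Given $a$, the substrings of $X$ and $X^*$ on $(\lfloor0.25n\rfloor,\lfloor0.35n\rfloor]$ come from disjoint parts of $X$ that $E_a$ does not constrain. By Lemma~\ref{lem:echo}, their edit distance is at least $(1-o(1))n/200$ with high probability. Applying the first part of Lemma~\ref{lem:overlap} twice, we get $\ed(X,X^*)\ge(1-o(1))n/800>n/1000$. No output is then within $n/2000$ of both sequences. Hence $2\,\PP\bigl(\ed(X,\wh X)<n/2000\bigr)\le1+o(1)$.
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

Under the hypotheses of Theorem~\ref{thm:main}, the best approximation factor lies between $1$ and $1+O(\eps)$. The remaining gap comes from the overlaps of length $m$, which make the algorithm use slightly more than $n/L$ reads. We do not know whether factor $1+o(1)$ is achievable for a fixed small $\eps$. Nor have we determined the exact read length and coverage thresholds for fixed $\eps$; the necessary and the sufficient conditions above differ by a factor $1+O(\eps\log(1/\eps))$.

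Our constants confine Theorem~\ref{thm:main} to error rates well below those met in practice, and it would be valuable to find the best factor at error rates of a few percent. Other models for the sequence are also of interest. Lemma~\ref{lem:splice} is deterministic and needs only local rigidity, whereas the ordering stage relies on the absence of long approximate repeats anywhere in the sequence. Finally, as in~\cite{GMR}, every read is assumed to obey the same error bound. Their question about reads of widely varying quality is not addressed here.

\appendix

\section{Proofs of the alignment results}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
An optimal alignment of $x$ with $y$ passes through a point $(\ell,\ell')$, and $|\ell-\ell'|\le\ed(x,y)$. Thus
\[
\ed(\pre_\ell x,\pre_\ell y)\le\ed(\pre_\ell x,\pre_{\ell'}y)+|\ell-\ell'|\le2\,\ed(x,y).
\]
Reversing the strings gives the statement for suffixes. In particular $\suf_\ell\wt R_i$ is within $2k$ of $\suf_\ell R_i$, and $\pre_\ell\wt R_j$ is within $2k$ of $\pre_\ell R_j$. The triangle inequality gives the bound $4k$.

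The strings $\suf_\ell R_i$ and $\pre_\ell R_j$ are windows of $X$ of length $\ell$ whose starting points differ by $h=|t_j-t_i-(L-\ell)|$. If $h\le\ell$, one is obtained from the other by $h$ deletions at one end and $h$ insertions at the other. If $h>\ell$, their distance is at most $\ell\le2h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:echo}]
There are at most $\binom\ell h^2$ choices of $a_1<\dots<a_h$ in $I$ and $b_1<\dots<b_h$ in $J$. Fix one with $a_i\ne b_i$ for all $i$, and draw the edges $a_i\to b_i$. Every vertex has in-degree and out-degree at most $1$, so each component is a directed path or a directed cycle. On a cycle, $a_i\mapsto b_i$ would be an increasing permutation of a finite set, hence the identity, which is excluded. The $h$ edges therefore form disjoint paths. Revealing the symbols of $X$ along these paths shows that the equations $X_{a_i}=X_{b_i}$ all hold with probability exactly $q^{-h}$. This proves the first bound.

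An echo of size at least $0.95\,\ell$ contains one of size $h=\lceil0.95\,\ell\rceil$. The binary entropy of $0.05$ is less than $0.29$, so $\binom\ell h\le2^{0.29\ell}$. As $q\ge2$, the first bound is then at most $2^{(0.58-0.95)\ell}\le2^{-\ell/3}$.
\end{proof}

\end{document}
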